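# Normalized Power Homotopy: Arbitrary Dynamics on Concave Objectives, and the Schedules That Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

GS-PowerHP maximizes $f:\mathbb R^d\to\mathbb R$ by stochastic ascent on $F_{N,\sigma}(\mu)=\mathbb E_{x\sim\mathcal N(\mu,\sigma^2I_d)}[e^{Nf(x)}]$ while the radius $\sigma$ decays. Its theory concerns an unbiased gradient estimate, but its experiments divide that estimate by its norm. We ask which homotopy the normalized update follows, and we show that it can follow any. Fix a sample size $K\ge2$, a compact interval of positive radii, and a smooth family of inward-pointing vector fields on a ball, one for each radius. We construct a single real-analytic, strictly concave objective whose expected update reproduces this family on an attracting disc, up to scaling and an arbitrarily small error, for all powers $N\ge1$ at once. The iterates can therefore converge almost surely to a point far from the maximizer, or almost surely cycle forever.

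We then determine which schedules avoid this. For $d\ge4$, Robbins–Monro learning rates $\alpha_t$ and convergent radii $\sigma_t$, the method solves every Lipschitz, coercive, concave problem with a unique maximizer if and only if $\sigma_t\to0$ and $\sum_t\alpha_t\sigma_{t+1}=\infty$. No schedule of the original form $\sigma_0\beta^t+b$ qualifies. For smooth non-concave objectives, we give an exact range of logarithmic schedules that reach the global maximizer with any fixed $N>0$ and $K\ge2$.

## 1 Introduction

A zeroth-order method optimizes a function from its values alone. Gaussian homotopy methods do this by ascending a smoothed objective and shrinking the smoothing radius, in a double loop [4] or a single loop [5].

Xu [2] proposed smoothing $e^{Nf}$ in place of $f$. For a large power $N$, the stationary points of $F_{N,\sigma}$ in a given bounded region lie near the global maximizer $x^*$. GS-PowerHP [1] adds the schedule $\sigma_t=\sigma_0\beta^t+b$ with $\beta\in(0,1)$. Its analysis takes $b>0$ and relies on $N$ to remove the remaining bias.

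The experiments in [1] use a unit-length version of the gradient estimate, and Section 7 there notes that the guarantees do not cover it. With exact gradients, normalization would only change the speed along each trajectory. With $K$ samples, it changes the expected direction.

Concave objectives are the natural test of this effect. For them $F_{N,\sigma}$ is log-concave by Prékopa's theorem, so the surrogate has no spurious stationary point at any radius. Any failure is then due to the normalization.

**Contributions.**

1. We prove that any homotopy of inward-pointing vector fields is approximated by the normalized power homotopy of a strictly concave function (Theorem 1). This yields arbitrary equilibrium paths, almost sure cycling and chaotic mean dynamics (Corollaries 1 and 2).
2. We characterize the radius schedules that succeed on all concave objectives, smooth or not (Theorem 2).
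3. We prove global convergence of the normalized update on smooth non-concave objectives, with a sharp range of schedules (Theorem 3).

**Novelty.** The main result is Theorem 1. To our knowledge, it is new in three respects:

1. the objective is deterministic and concave, and the perturbations are isotropic Gaussians;
2. the dynamics are prescribed over a whole interval of radii, uniformly in the power;
3. the conclusion about the iterates holds almost surely from every starting point.

## 2 Related Works

The closest works are [1, 2] and the first-order extension [3]. Their convergence proofs treat unnormalized updates. The related softmax update averages the samples with weights proportional to $e^{Nf}$. Yi et al. [6] view it as a gradient estimate whose bias decreases with the sample size. Fornasier et al. [7] show that the infinite-sample map is a contraction near $x^*$ at large power. Theorem 1 describes what the bias can do when $K$ stays fixed.

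As $N\to\infty$, the update becomes a best-of-$K$ evolution strategy. Such strategies have been studied on ridges [23], and our objectives are also ridges. Rank-based mean flows are not gradient flows of a fixed function in general, although truncation selection with an infinite population improves a quantile of $f$ [8, 9]. Normalized stochastic gradients are known to fail with small batches [10]. Kaya and Hashemi [11] obtain non-conservative mean fields from low-rank perturbations, whose law is not spherically symmetric.

Realizing arbitrary dynamics within a restricted class of systems goes back to Smale [12]; see [13] for learning in games. We borrow two devices. One is a fast oscillation with a prescribed quadratic average, as in Nash [14]. The other is the convexification of a function by relabeling its level sets [15, 16].

Theorem 3 rests on the known mechanism of recursive simulated annealing [17]. That the noise of a zeroth-order estimator can drive the annealing appears in [18] for simultaneous perturbation methods, and in [19] for noisy observations. Our part is to identify the temperature of the normalized update and to prove the resulting criterion.

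## 3 Analysis on the Role of $\sigma$ under Normalization

### 3.1 The update and its mean field

Fix $K\ge2$ throughout. Write $|\cdot|$ for the Euclidean norm, and let $\Theta(x)=x/|x|$ with $\Theta(0)=0$. With independent $\xi_{t,k}\sim\mathcal N(0,I_d)$, the normalized update of [1] is

$$
\mu_{t+1}=\mu_t+\alpha_tU_t,\qquad U_t=\Theta\Big(\sum_{k=1}^K\xi_{t,k}\,e^{Nf(\mu_t+\sigma_{t+1}\xi_{t,k})}\Big).\tag{1}
$$

Its **mean field** is

$$
V_{N,\sigma}(\mu)=\mathbb E\,\Theta\Big(\sum_{k=1}^K\xi_ke^{Nf(\mu+\sigma\xi_k)}\Big).
$$

We call $f$ **admissible** if it is Lipschitz, tends to $-\infty$ at infinity, and has a unique global maximizer $x^*$. Learning rates are **Robbins–Monro** if $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. These are Assumptions 1–3 of [1].

### 3.2 Radii bounded away from zero: every homotopy occurs

Let $B$ be the closed unit ball of $\mathbb R^m$, and let $I=[b,b']$ with $0<b<b'$.

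**Theorem 1.** *Let $m,r\ge1$ be integers and $d\ge m+r+2$. Let $v:\mathbb R^m\times I\to\mathbb R^m$ be smooth, with $\langle v(y,\sigma),y\rangle<0$ whenever $|y|=1$. For every $\varepsilon>0$ there are $\lambda>0$, $R>1/\varepsilon$, and an admissible, real-analytic, strictly concave $f:\mathbb R^d\to\mathbb R$ with $|x^*|<\varepsilon$, such that the following hold for all $N\ge1$ and $\sigma\in I$.*

1. *The field $V_{N,\sigma}$ is $C^r$, and*
$$
V_{N,\sigma}(Ry,0)=\big(\lambda v_N(y,\sigma),\,0\big),\qquad \|v_N(\cdot,\sigma)-v(\cdot,\sigma)\|_{C^r(B)}<\varepsilon.
$$
*All its zeros lie in the disc $D=RB\times\{0\}$.*

2. *Run (1) from any $\mu_0$, with any Robbins–Monro learning rates and any radii $\sigma_t\to\sigma$. Almost surely the iterates are bounded, and their limit set is a connected subset of $D$ that is invariant and chain recurrent for $\dot\mu=V_{N,\sigma}(\mu)$.*

Taking $I=[b,b+\sigma_0]$ covers every radius that GS-PowerHP visits.

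**Corollary 1 (Any equilibrium path).** *Let $d\ge m+3$, let $\Gamma$ be a smooth map from $I$ to the interior of $B$, and let $\varepsilon\in(0,1)$. There are $R>1/\varepsilon$ and an admissible, analytic, strictly concave $f$ with $|x^*|<\varepsilon$ such that, for all $N\ge1$ and $\sigma\in I$:*

- *$V_{N,\sigma}$ has exactly one zero, and it is within $\varepsilon R$ of $(R\Gamma(\sigma),0)$;*
- *in the setting of Theorem 1(2), the iterates converge almost surely to that zero.*

For example, take $\Gamma(b')=0$ and $|\Gamma(b)|=1/2$. Shrinking the radius then moves the equilibrium *away* from $x^*$, to a distance that is an arbitrarily large multiple of $b'$. Raising $N$ does not help.

**Corollary 2 (Cycles and chaos).** *Let $d\ge6$ and $b>0$.*

1. *There is an admissible, analytic, strictly concave $f$ with the following property. Take any $N\ge1$, any $\mu_0$, $\alpha_t=(t+1)^{-(1/2+\gamma)}$ with $\gamma\in(0,1/2)$, and $\sigma_t=\sigma_0\beta^t+b$. Then the limit set of (1) is almost surely a nonconstant periodic orbit that avoids $x^*$.*
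2. *There is an admissible, analytic, strictly concave $f$ for which the flow of $V_{N,b}$ contains a horseshoe for every $N\ge1$.*

Here is the idea of the construction. Write $x=(u,z)\in\mathbb R^m\times\mathbb R^{d-m}$. We give $f$ the superlevel sets $\{|z|\le g(u/R,s)\}$, which are long nested tubes indexed by $s$. For large $R$ and $N$, the drift along the axis is proportional to

$$
\mathcal V_g(y,\sigma)=\int_{\mathbb R}\kappa_\sigma(g)\,\nabla_yg\;\partial_sg\,ds,\tag{2}
$$

where $\kappa_\sigma\ge0$ is an explicit kernel. The factor $\partial_sg$ depends on $y$, so (2) need not be a gradient. Oscillations in $s$ can produce any rotational part.

Concavity forces $g$ to be concave in $y$, which adds an unwanted contraction. However, tilting the tubes back and forth preserves concavity and produces an expansion weighted by $\kappa_\sigma'$. Since $\kappa_\sigma(0)=0$, we have $\int_0^s\kappa'_\sigma=\kappa_\sigma(s)$. The expansion can therefore cancel the contraction at all radii simultaneously.

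**Remark 1.** The approximation in Theorem 1(1) also holds for the softmax mean field $\mathbb E[\sum_k\xi_kw_k/\sum_kw_k]$, where $w_k=e^{Nf(\mu+\sigma\xi_k)}$. In the proof, the last factor of (5) becomes $1$, and the integrand in Lemma 6 has no singularity.

### 3.3 Small radii: a weakly biased random walk

**Lemma 1.** *Let $d\ge2$, let $f$ be $L$-Lipschitz, and suppose $\eta=NL\sigma\le1$. Let $U$ be the direction in (1) at $\mu$ with radius $\sigma$. Let $U^0=\Theta(\sum_k\xi_k)$, which is uniform on the sphere. Then*

$$
\mathbb E|U-U^0|\le C\eta,\qquad \big|V_{N,\sigma}(\mu)-c_0N\sigma\,\mathbb E\nabla f(\mu+\sigma Z)\big|\le C\eta^{3/2}.
$$

*Here $c_0=(K-1)\mathbb E|\xi_1|/(d\sqrt K)$, and $Z$ has a radial density with Gaussian tails. The constant $C$ and the law of $Z$ depend only on $d$ and $K$.*

The main experiments of [1] use $b=0$ and a constant learning rate. This choice has a simple long-run behavior.

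**Proposition 1.** *Let $d\ge3$, $N>0$, $\alpha_t\equiv\alpha>0$ and $\sigma_t=\sigma_0\beta^t$. For every Lipschitz $f$, the iterates (1) satisfy $|\mu_t|\to\infty$ almost surely.*

This does not conflict with those experiments, which stop at a finite time and return the best iterate.

## 4 Motivations for Slower Schedules

Theorem 1 shows that the radius must tend to zero. Lemma 1 shows that it must not do so too quickly. A step has length $\alpha_t$, but its mean is only of order $\alpha_tN\sigma_{t+1}$. For smooth $f$, its first two moments match, to leading order, those of the diffusion with generator $\Delta+\theta_t\nabla f\cdot\nabla$ run for time $h_t$, where

$$
h_t=\frac{\alpha_t^2}{2d},\qquad \theta_t=2dc_0N\,\frac{\sigma_{t+1}}{\alpha_t}.\tag{3}
$$

Thus $\theta_t$ is an inverse temperature. Shrinking the radius at a constant learning rate *heats* the process.

## 5 The Proposed Schedules

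We keep (1) and change only the schedules. For concave objectives one may take $\alpha_t=(t+1)^{-a}$ and $\sigma_{t+1}=(t+1)^{-a'}$, with $1/2<a<1$ and $0<a'\le1-a$. For global optimization we take

$$
\alpha_t=(t+1)^{-a},\qquad \sigma_{t+1}=\alpha_t\log^{\tau}(t+2),\qquad 0<a<\tfrac12.\tag{4}
$$

The power and the sample size stay fixed in both cases.

## 6 Convergence Analysis

All proofs are in Appendix A.2.

### 6.1 Assumptions

**Assumption 1.** The objective is admissible and concave.

**Assumption 2.** The objective is admissible and smooth, its derivatives of each positive order are bounded, and $\limsup_{|x|\to\infty}\langle\nabla f(x),x\rangle/|x|<0$.

Neither result below assumes that the iterates are bounded.

### 6.2 Convergence on concave objectives

**Theorem 2.** *Let $d\ge4$ and $N>0$. Let $\alpha_t$ be Robbins–Monro, and let $\sigma_t>0$ be a convergent sequence. The following are equivalent.*

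1. *For every $f$ satisfying Assumption 1 and every $\mu_0$, we have $\mu_t\to x^*$ almost surely.*
2. *$\sigma_t\to0$ and $\sum_t\alpha_t\sigma_{t+1}=\infty$.*

*The second statement implies the first for all $d\ge2$.*

The schedule $\sigma_0\beta^t+b$ fails the limit condition when $b>0$, and the sum condition when $b=0$.

### 6.3 Convergence to the global maximum

**Theorem 3.** *Let $d\ge2$ and $N>0$, and use the schedule (4) with $\tau\in\mathbb R$. Then $\mu_t\to x^*$ in probability, for every $f$ satisfying Assumption 2 and every $\mu_0$, if and only if $0<\tau<1$.*

## 7 Conclusion

Normalization changes the roles of the two parameters in power homotopy. A large power no longer removes the bias of a positive radius, and this bias can produce arbitrary dynamics on a strictly concave function. A radius that vanishes at a suitable rate gives convergence at every power.

Our results are asymptotic. The objectives in Theorem 1 depend on $K$ and are badly conditioned, and we do not claim that they are typical. Theorem 3 gives no efficiency guarantee. It remains open how large $K$ must be, in terms of the conditioning, to exclude cycles.

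## A Appendix

### A.1 Long-run behavior of the normalized update

| Radius | Learning rate | Objective | Behavior |
|---|---|---|---|
| $\sigma_t\to b>0$ | Robbins–Monro | some strictly concave $f$ | prescribed dynamics (Theorem 1) |
| $\sigma_0\beta^t$ | constant | every Lipschitz $f$, $d\ge3$ | escapes to infinity (Proposition 1) |
| $\sigma_t\to0$, $\sum\alpha_t\sigma_{t+1}=\infty$ | Robbins–Monro | Assumption 1 | $\mu_t\to x^*$ a.s. (Theorem 2) |
| $\alpha_t\log^\tau(t+2)$, $0<\tau<1$ | $(t+1)^{-a}$, $0<a<\frac12$ | Assumption 2 | $\mu_t\to x^*$ in probability (Theorem 3) |

### A.2 Proof Details

The letters $c,C$ denote positive constants that may change from line to line.

#### A drift lemma

**Lemma 2.** *Let $\sum\alpha_t^2<\infty$, and let $\Phi\ge0$ be $C^2$ with bounded first and second derivatives. Put $D_t=\alpha_t\langle\nabla\Phi(\mu_t),V_{N,\sigma_{t+1}}(\mu_t)\rangle$. Outside a null set, the following holds for every level $l$ and every sequence $w_t\ge0$ with $\sum w_t=\infty$. If $D_t\le-w_t$ for all large $t$ with $\Phi(\mu_t)\ge l$, then $\limsup\Phi(\mu_t)\le l$.*

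*Proof.* By Taylor's formula, $\Phi(\mu_t)-\sum_{i<t}D_i$ is an $L^2$-bounded martingale plus an absolutely convergent series. Hence it converges almost surely. If $\Phi(\mu_t)\ge l$ for all large $t$, then $\Phi(\mu_t)\to-\infty$, which is impossible. So the last time $t'\le t$ with $\Phi(\mu_{t'})<l$ tends to infinity with $t$. Then $\Phi(\mu_t)\le l+|D_{t'}|+o(1)$, and $D_{t'}\to0$. ∎

#### Reduction to the axis

Put $n=d-m\ge r+2$. Write $x=(u,z)\in\mathbb R^m\times\mathbb R^n$ and $V=(V^u,V^z)$, and write $V[f]$ to display the objective. Call $f$ **symmetric** if it depends on $z$ only through $|z|$. In that case $V^z(u,0)=0$.

If the level sets of $f$ are Lebesgue null, define $V_{\infty,\sigma}=\mathbb E\,\Theta(\xi_{k^*})$, where $k^*$ indexes the best sample. Let $\mathcal X$ be the Banach space $C(I;C^r(B;\mathbb R^m))$.

Let $H$ be the distribution function of the norm of a standard Gaussian in $\mathbb R^n$. Its density is proportional to $\rho_+^{n-1}e^{-\rho^2/2}$, so $H\in C^{r+1}(\mathbb R)$ with bounded derivatives. With $\zeta\sim\mathcal N(0,I_m)$, define

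$$
\kappa(\rho)=K(K-1)(1-H(\rho))^{K-2}H'(\rho)^2\;\mathbb E\frac{\zeta_1^2}{\sqrt{|\zeta|^2+\rho^2}},\qquad \kappa_\sigma(\rho)=\frac{\kappa(\rho/\sigma)}{\sigma}.\tag{5}
$$

The function $\kappa$ is Lipschitz and vanishes on $(-\infty,0]$. On $(0,\infty)$ it is smooth and positive, with Gaussian decay. The mass $\bar\kappa=\int\kappa_\sigma$ does not depend on $\sigma$.

A **profile** is a function

$$
g(y,s)=s+p(y,s)-q(y),
$$

where $p\in C_c^\infty(\mathbb R^m\times(0,\infty))$, $|\partial_sp|\le\frac12$, and $q$ is smooth with bounded derivatives of each positive order. Let $\ell(y,\cdot)$ be the inverse of $g(y,\cdot):\mathbb R\to\mathbb R$. Then $\ell$ is smooth and strictly increasing in its last argument, and its derivatives of each positive order are bounded. Define $\mathcal V_g$ by (2).

**Lemma 3.** *Let $f(u,z)=-\ell(\delta u,|z|)$. As $\delta\downarrow0$,*

$$
\delta^{-1}V^u_{\infty,\sigma}(y/\delta,0)\to\mathcal V_g(y,\sigma),
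$$

*both in $\mathcal X$ and uniformly on $\mathbb R^m\times I$.*

*Proof.* Let two independent standard Gaussians have $u$-parts $\zeta,\zeta'$ and $z$-parts of norms $\rho,\rho'$. The first gives the better sample exactly when

$$
\sigma\rho'>g\big(y+\delta\sigma\zeta',\,\ell(y+\delta\sigma\zeta,\sigma\rho)\big).
$$

Hence $V^u_{\infty,\sigma}(y/\delta,0)$ equals

$$
W=K\,\mathbb E\Big[\frac{\zeta\,S^{K-1}}{\sqrt{|\zeta|^2+\rho^2}}\Big],\qquad S=1-\mathbb E_{\zeta'}H\Big(\sigma^{-1}g\big(y+\delta\sigma\zeta',\ell(y+\delta\sigma\zeta,\sigma\rho)\big)\Big).
$$

This formula makes sense for all $|\delta|\le1$. By dominated convergence, the derivatives of $W$ in $(y,\delta)$ up to order $r+1$ are bounded and jointly continuous in $(y,\delta,\sigma)$.

At $\delta=0$ we have $S=1-H(\rho)$, so $W=0$. Using $\partial_sg\,\nabla_y\ell=-\nabla_yg$ and $\mathbb E\zeta'=0$, we get

$$
\partial_\delta S|_{\delta=0}=H'(\rho)\,\langle\nabla_yg(y,\ell(y,\sigma\rho)),\zeta\rangle.
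$$

Therefore $\partial_\delta W|_{\delta=0}=\int\kappa(\rho)\nabla_yg(y,\ell(y,\sigma\rho))\,d\rho$. The substitution $\sigma\rho=g(y,s)$ turns this into (2). Both limits now follow from $W/\delta=\int_0^1(\partial_\delta W)(y,t\delta,\sigma)\,dt$ and $r+1\ge2$. ∎

#### Realizing an arbitrary family

**Lemma 4.** *For every $v\in\mathcal X$ and $\varepsilon>0$, there are $\lambda_0>0$ and a profile $s+p$ such that $p$ vanishes for $|y|\ge3$, each $p(\cdot,s)$ is concave on $2B$, and*

$$
\|\lambda_0^{-1}\mathcal V_{s+p}-v\|_{\mathcal X}<\varepsilon.
$$

*Proof.* A **move** with **effect** $E\in\mathcal X$ is a family of smooth functions $p_\nu(y,s)$, defined for small $\nu>0$, such that:

- $p_\nu$ vanishes for $s$ outside a fixed compact subset of $(0,\infty)$, called its support;
- $p_\nu(\cdot,s)$ is concave on $2B$, and $|\partial_sp_\nu|\le\frac12$ for $y\in3B$;
- $\nu^{-2}\mathcal V_{s+p_\nu}\to E$ in $\mathcal X$ as $\nu\to0$.

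Rescaling $\nu$ multiplies an effect by any positive constant. Moves with disjoint supports can be added, and then their effects add. It suffices to show that effects are dense in $\mathcal X$. Indeed, we can then fix a small $\nu$, set $\lambda_0=\nu^2$, and multiply $p_\nu$ by a $[0,1]$-valued cutoff in $y$ that equals $1$ on $2B$ and is supported in $3B$.

*Step 1: one family of moves.* Fix a coordinate $j$ and a smooth $\Psi$ that is concave on $2B$. Fix $a_1,a_2\in C_c^\infty(0,\infty)$ with $|a_1|\le\frac18$ and $a_2\ge0$. Put

$$
p_\nu=A_1(s)y_j+A_2(s)\Psi(y),\qquad A_1=\nu a_1\cos(s/\nu),\qquad A_2=\nu^2a_2\,(1+\sin(s/\nu)).
$$

This is concave in $y$ on $2B$, since $A_2\ge0$. Also

$$
A_1'=-a_1\sin(s/\nu)+O(\nu),\qquad A_2'=\nu a_2\cos(s/\nu)+O(\nu^2).
$$

So $|\partial_sp_\nu|\le\frac38+O(\nu)$ on $3B$. The remainders below are in $\mathcal X$, because $\kappa_\sigma$ is smooth near the support.

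Let $\mathcal K_\sigma'=\kappa_\sigma$. Integrating by parts, expanding, and integrating by parts again gives

$$
\begin{aligned}
\mathcal V_{s+A_1y_j}&=-e_j\int A_1'\,\mathcal K_\sigma(s+A_1y_j)\,ds\\
&=-e_j\int A_1'\big(\mathcal K_\sigma+\kappa_\sigma A_1y_j+\tfrac12\kappa_\sigma'A_1^2y_j^2\big)ds+O(\nu^3)\\
&=e_j\int\big(\kappa_\sigma A_1+\tfrac12\kappa_\sigma'A_1^2y_j\big)ds+O(\nu^3).
\end{aligned}
$$

The oscillatory integral $\int\kappa_\sigma A_1$ is also $O(\nu^3)$, by two more integrations by parts. Next, expanding (2) gives

$$
\mathcal V_{s+p_\nu}-\mathcal V_{s+A_1y_j}=\int\kappa_\sigma\big[A_1A_2'\Psi e_j+A_2(1+A_1'y_j)\nabla\Psi\big]ds+O(\nu^3).
$$

Averaging the trigonometric factors shows that $p_\nu$ is a move with effect

$$
\int\Big\{\tfrac14\kappa_\sigma'a_1^2\,y_je_j+\kappa_\sigma a_2\Big[\nabla\Psi+\tfrac12a_1(\Psi e_j-y_j\nabla\Psi)\Big]\Big\}ds.\tag{6}
$$

*Step 2: localization.* Let the supports of $a_1,a_2$ shrink to a point $s>0$. From (6) we obtain the following limits of effects, together with their positive multiples:

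- (i) $\kappa_\sigma(s)\nabla\Psi$, by taking $a_1=0$ and $\int a_2=1$;
- (ii) $\kappa'_\sigma(s)y_je_j$, by taking $a_2=0$ and rescaling;
- (iii) $\kappa_\sigma(s)\big[\nabla\Psi\pm\frac1{16}(\Psi e_j-y_j\nabla\Psi)\big]$, by taking $\int a_2=1$ and $a_1=\pm\frac18$ on the support of $a_2$.

These fields depend continuously on $s$. In a finite sum of them we may therefore perturb the points to be distinct, and use disjoint supports. So the closure of the set of effects contains the closed convex cone $\mathcal C$ generated by (i)–(iii).

*Step 3: the cone is the whole space.* Integrate (ii) over $(0,s)$ and sum over $j$. Since $\kappa_\sigma(0)=0$, this gives $\kappa_\sigma(s)y\in\mathcal C$.

Any smooth $\Xi$ becomes concave on $2B$ after subtracting a large multiple of $|y|^2$. With (i), it follows that $\kappa_\sigma(s)\nabla\Xi\in\mathcal C$ for every smooth $\Xi$.

Now $\Psi e_j-y_j\nabla\Psi=2\Psi e_j-\nabla(y_j\Psi)$. Cancelling the gradients in (iii) gives $\pm\kappa_\sigma(s)\Psi e_j\in\mathcal C$. Every smooth function is a difference of two that are concave on $2B$. Hence $\kappa_\sigma(s)w(y)\in\mathcal C$ for every smooth vector field $w$.

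Finally, the functions $\sigma\mapsto\kappa_\sigma(s)$, $s>0$, span a dense subspace of $C(I)$. To see this, let a finite signed measure $\mathfrak m$ on $I$ annihilate them. Multiplying by $s^k$ and integrating in $s$ gives

$$
\Big(\int\rho^k\kappa(\rho)\,d\rho\Big)\int_I\sigma^k\,d\mathfrak m(\sigma)=0\qquad(k=0,1,2,\dots).
$$

All moments of $\mathfrak m$ vanish, so $\mathfrak m=0$. Finite sums of products of a continuous function of $\sigma$ and a smooth field in $y$ are dense in $\mathcal X$. Thus $\mathcal C=\mathcal X$. ∎

#### Making the objective concave

**Lemma 5.** *Let $v$ and $\varepsilon$ be as in Theorem 1. There are $\lambda_0>0$, a profile $g$, and a smooth strictly increasing $\phi$ such that:*

1. *$\|\lambda_0^{-1}\mathcal V_g-v\|_{\mathcal X}<\varepsilon$;*
2. *$\langle\mathcal V_g(y,\sigma),y\rangle\le-c|y|$ for $|y|\ge1$ and $\sigma\in I$;*
3. *for every $\delta>0$, the function $f_0(u,z)=-\phi(\ell(\delta u,|z|))$ is concave and admissible, with maximizer $0$.*

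*Proof.* Decrease $\varepsilon$ so that every field within $\varepsilon$ of $v$ points strictly inward on $|y|=1$. Take $p$ and $\lambda_0$ from Lemma 4. For $g=s+p-q$,

$$
\mathcal V_g=\int\kappa_\sigma(s+p-q)\,\nabla_yp\,(1+\partial_sp)\,ds-\bar\kappa\nabla q.
$$

Since $\kappa$ is Lipschitz, there is $C_p$, independent of $q$, such that

$$
|\mathcal V_g-\mathcal V_{s+p}+\bar\kappa\nabla q|\le C_p|q|.\tag{7}
$$

Choose $\eta\in(0,1)$ with $C_p\eta\le\bar\kappa$, and so small that $\langle\mathcal V_{s+p},y\rangle<0$ on the shell $1\le|y|\le1+\eta$.

Let $\chi$ be smooth and zero on $(-\infty,1]$, with $\chi''>0$ on $(1,4)$ and $\chi''=0$ on $[4,\infty)$. First take $q=\Lambda\chi(|y|)$. For large $\Lambda$, we have $\nabla_y^2g\preceq0$ everywhere, and $\langle\nabla_yg,y\rangle\le-|y|$ for $|y|\ge1+\eta$. As $\mathcal V_g/\bar\kappa$ is an average of $\nabla_yg$, claim 2 holds in that region.

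On the shell, convexity gives $q\le\eta|\nabla q|$, and $\nabla q$ points radially outward. So (7) gives $\langle\mathcal V_g,y\rangle\le\langle\mathcal V_{s+p},y\rangle<0$ there.

Now add to $q$ a small positive multiple of $\sqrt{1+|y|^2}-1$. Claims 1 and 2 persist, and $\nabla_y^2g\prec0$ everywhere.

It remains to choose $\phi$. Outside a compact set $\Sigma\subset\mathbb R^{m+1}$ we have $\ell(y,\rho)=\rho+q(y)$, whose Hessian is positive semidefinite. At any point, let $w=(\dot y,\dot\rho)\ne0$ be orthogonal to $\nabla\ell$. Then $\dot y\ne0$, and differentiating $g(y,\ell(y,\rho))=\rho$ twice gives

$$
\partial_sg\;\nabla^2\ell(w,w)=-\nabla_y^2g(\dot y,\dot y)>0.
$$

By compactness, there is $A>0$ with $\nabla^2\ell+A\nabla\ell\nabla\ell^{\top}\succeq0$ on $\Sigma$. Take $\phi'=e^{A\psi}$, where $\psi$ is smooth, bounded, nondecreasing, and equal to the identity on an open interval containing $\ell(\Sigma)$. Then $\phi\circ\ell$ is convex, Lipschitz and increasing in $\rho$. Hence $f_0$ is concave and Lipschitz.

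The bound $\ell\ge\rho+q-\sup|p|$ shows that $f_0\to-\infty$ at infinity. Finally, $\ell(y,\rho)\le0$ means $\rho\le g(y,0)=-q(y)$. For $\rho\ge0$ this happens only at $(0,0)$, so the origin is the unique maximizer. ∎

#### Finite powers

**Lemma 6.** *Let $f_0$ be as in Lemma 5. Let $f_j$ be continuous and symmetric, with $f_j\to f_0$ uniformly, and let $N_j\to\infty$. Then $V_{N_j,\sigma}[f_j]$ and $V_{\infty,\sigma}[f_0]$ are $C^r$ in $\mu$, with derivatives continuous in $(\mu,\sigma)$. The former converge to the latter, together with these derivatives, uniformly on compact subsets of $\mathbb R^d\times I$.*

*Proof.* For sample points $X=(X_1,\dots,X_K)$, let $\bar X$ be their average with weights proportional to $e^{Nf(X_k)}$. For $N=\infty$, let $\bar X$ be the best sample. With $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2I_d)$,

$$
V_{N,\sigma}(\mu)=\int\Theta(\bar X-\mu)\prod_k\varphi_\sigma(X_k-\mu)\,dX.
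$$

Here $\bar X$ does not depend on $\mu$. Let $Q$ be the law of $K$ independent $\mathcal N(0,2b'^2I_d)$ points. For bounded $\mu$ and $\sigma\in I$, the $\mu$-derivatives of the integrand up to order $r$ are at most $C(1+|\bar X-\mu|^{-r})$ times the density of $Q$.

Put $r'=r+\frac12<n-1$. If $\omega$ is uniform on the unit sphere of $\mathbb R^n$, then $\sup_{w\in\mathbb R^n}\mathbb E|w+\rho\omega|^{-r'}\le C\rho^{-r'}$. By symmetry, the weights do not depend on the directions of the $z$-parts $z_k$ of the samples. The largest weight is at least $1/K$. Conditioning on everything except the direction of the corresponding $z_k$ gives

$$
\mathbb E_Q|\bar X-\mu|^{-r'}\le CK^{r'}\sum_k\mathbb E_Q|z_k|^{-r'}<\infty,
$$

uniformly in $\mu$, $N$ and the symmetric objective.

The differentiated integrands are therefore uniformly integrable. Since $r<d$, they are also the distributional derivatives of the integrand. By Fubini's and Vitali's theorems, their integrals are the derivatives of $V$ and are continuous in $(\mu,\sigma)$.

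Let $(\mu_j,\sigma_j)\to(\mu,\sigma)$. For almost every $X$, the best sample for $f_0$ is unique and differs from $\mu$, and the averages $\bar X$ for $(f_j,N_j)$ converge to it. Vitali's theorem gives convergence of the derivatives along this sequence. This proves uniform convergence on compact sets. ∎

**Lemma 7.** *Let $f_0$ be as in Lemma 5, and let $M_0>0$. There are $M\ge M_0$ and $c>0$ such that the following hold for all $\sigma\in I$, all sufficiently large $N$, and all continuous symmetric $f$ sufficiently close to $f_0$ in the uniform norm:*

$$
\langle V_{N,\sigma}(\mu),\mu\rangle\le-c|\mu|\quad\text{for }|\mu|\ge M,\tag{8}
$$

$$
\langle V^z_{N,\sigma}(u,z),z\rangle\le-c|z|^2\quad\text{for }|(u,z)|\le M.\tag{9}
$$

*Proof.* Let $f$ be continuous with null level sets, and let $G_\mu$ be the distribution function of $f(\mu+\sigma\xi)$. It is strictly increasing on the range of $f$, and

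$$
V_{\infty,\sigma}(\mu)=K\,\mathbb E\big[\Theta(\xi)\,G_\mu(f(\mu+\sigma\xi))^{K-1}\big].\tag{10}
$$

Pairing $\xi$ with its mirror image gives a *reflection test*. Let $e$ be a unit vector. If reflecting any $\xi$ with $\langle\xi,e\rangle>0$ in $e^\perp$ strictly increases $f(\mu+\sigma\xi)$, then $\langle V_{\infty,\sigma}(\mu),e\rangle<0$.

*Proof of (8).* Suppose it fails. Then there are $f_j\to f_0$, $N_j\to\infty$, $\sigma_j\to\sigma$ and $|\mu_j|\to\infty$, with $\mu_j/|\mu_j|\to e$, such that

$$
\liminf_j\,\langle V_{N_j,\sigma_j}[f_j](\mu_j),e\rangle\ge0.
$$

Since $f_0$ is Lipschitz, a subsequence of $f_j(\mu_j+\cdot)-f_0(\mu_j)$ converges locally uniformly to some $\tilde f$. Concavity and uniqueness of the maximizer give $f_0(x+tx/|x|)\le f_0(x)-ct$ for $|x|\ge1$ and $t>0$. Hence $\tilde f(x+te)\le\tilde f(x)-ct$ for all $x$.

In particular, $\tilde f$ has null level sets. By bounded convergence, the vectors above tend to $V_{\infty,\sigma}[\tilde f](0)$. Its $e$-component is negative by the reflection test, a contradiction. Fix $M\ge M_0$ for which (8) holds.

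*Proof of (9).* First consider $V=V_{\infty,\sigma}[f_0]$. For $z\ne0$, the reflection test with $e=(0,z/|z|)$ gives $\langle V^z,z\rangle<0$.

At $z=0$, the matrix $D_zV^z$ commutes with all orthogonal maps, so it is scalar. To find its sign, write (10) as an integral over the sample point and differentiate in $z$. The factor $G_\mu$ is even in $z$, so its derivative contributes nothing.

Let a displacement from $\mu$ have $u$-part $\zeta$ and $z$-part of norm $\rho$. Let $w(\zeta,\rho)>0$ be its Gaussian density divided by its norm, and let $J(\zeta,\rho)$ be the corresponding value of $G_\mu(f_0)^{K-1}$. In polar coordinates,

$$
\operatorname{tr}D_zV^z=-C\iint\partial_\rho(\rho^nw)\,J\,d\rho\,d\zeta=C\iint\rho^nw\;d_\rho J\,d\zeta<0,
$$

because $J$ is continuous and strictly decreasing in $\rho$.

Now use $V^z(u,z)=\int_0^1D_zV^z(u,tz)z\,dt$. By compactness, $\langle V^z,z\rangle/|z|^2$ is bounded above by a negative constant for $|\mu|\le M$, $z\neq0$ and $\sigma\in I$. The same formula and the $C^1$ convergence in Lemma 6 transfer this bound to $V_{N,\sigma}[f]$. ∎

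#### Proof of Theorem 1

Take $g,\phi,\lambda_0$ from Lemma 5. The field $V_{\infty,\sigma}$ depends only on the ranking of the samples, so Lemma 3 applies to $f_0$. Fix $\delta<\varepsilon$ small, and put $R=1/\delta$ and $\lambda=\delta\lambda_0$. Then $V_{\infty,\sigma}[f_0]$ satisfies the approximation in part 1, and

$$
\langle V^u(u,0),u\rangle<0\quad\text{for }|u|\ge R.\tag{11}
$$

Let $f_\omega$ be the convolution of $f_0$ with $\mathcal N(0,\omega^2I_d)$. It is symmetric, Lipschitz, concave and real-analytic, and it tends to $-\infty$ at infinity. If it were affine on a segment, analyticity would make it affine on a whole line, which is impossible. So it is strictly concave. As $\omega\to0$, it converges uniformly to $f_0$, and its maximizer tends to $0$.

Apply Lemma 7 with $M_0=R$, and then Lemma 6 on the ball of radius $M$. We obtain $\omega$ and $N_0$ such that, for all $N\ge N_0$ and $\sigma\in I$, the field $V_{N,\sigma}[f_\omega]$ satisfies the approximation in part 1 and also (8), (9) and (11). For $|u|\ge M$, inequality (11) follows from (8).

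Set $f=N_0f_\omega$. Since $V_{N,\sigma}[f]=V_{NN_0,\sigma}[f_\omega]$, these properties hold for $f$ at every $N\ge1$. The three inequalities place all zeros in $D$. This proves part 1.

For part 2, note that the direction in (1) is a bounded function of $\mu$ and the sample points. Gaussian laws are continuous in $\sigma$ in total variation, so $V_{N,\sigma_t}\to V_{N,\sigma}$ uniformly. Apply Lemma 2 three times, with $w_t$ a small multiple of $\alpha_t$.

- With $\Phi=\sqrt{1+|\mu|^2}$, inequality (8) gives $\limsup|\mu_t|\le M$.
- With $\Phi=\sqrt{1+|z|^2}$, inequality (9) and continuity of $V$ then give $z_t\to0$.
- With $\Phi=\sqrt{1+|u|^2}$, inequality (11) and continuity then give $\limsup|u_t|\le R$.

So the limit set lies in $D$.

We finish with the limit set theorem of Benaïm [20]. It concerns a bounded sequence $\mu_{t+1}=\mu_t+\alpha_t(V(\mu_t)+n_t+o(1))$, where $V$ is locally Lipschitz, $\alpha_t\to0$, $\sum\alpha_t=\infty$, and $\sum\alpha_tn_t$ converges. It states that the limit set is compact, connected, invariant and chain recurrent for the flow of $V$. Here $n_t$ is a bounded martingale difference, so the series converges almost surely. ∎

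#### Proof of Corollary 1

Apply Theorem 1 with $r=1$ and $v(y,\sigma)=\Gamma(\sigma)-y$, decreasing $\varepsilon$ if necessary. The field $v_N(\cdot,\sigma)$ points inward on $\partial B$, and the symmetric part of its Jacobian is uniformly negative definite. Its forward flow is therefore a strict contraction of $B$. It has a unique zero, which is its only nonempty compact invariant set in $B$. At that zero, $|\Gamma(\sigma)-y|<\varepsilon$. Theorem 1(2) gives the convergence. ∎

#### Proof of Corollary 2

For the first claim, take $m=r=2$ and

$$
v(y)=\big(\tfrac14-|y|^2\big)y+(-y_2,y_1).
$$

This field is structurally stable on $B$. So for small $\varepsilon$, each $v_N(\cdot,b)$ has one hyperbolic source, and one periodic orbit near $|y|=\frac12$ that attracts all other points of $B$. By Theorem 1(2), the limit set is either the source or the entire periodic orbit.

First let $\sigma_t\equiv b$. Pemantle's theorem [21, Theorem 1] states that convergence to a zero of the mean field has probability zero under the following conditions:

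- the field is $C^2$, and its Jacobian at the zero has an eigenvalue with positive real part;
- the learning rates are of order $t^{-a}$ with $a\in(\frac12,1]$;
- near the zero, the martingale noise $n_t$ is bounded, and the conditional mean of $\langle n_t,e\rangle_+$ is at least some $c>0$ for every unit vector $e$.

Only the lower bound remains to be checked. The direction $U$ has full support on the sphere, since all the $\xi_k$ can lie near any given unit vector. Thus $\mathbb E\langle U-V_{N,b}(\mu),e\rangle_+>0$. This quantity is continuous in $(\mu,e)$, so it is locally bounded below. The source is therefore excluded.

Now let $\sigma_t=\sigma_0\beta^t+b$. The trajectory is a fixed measurable function of the independent displacements $\sigma_{t+1}\xi_{t,k}$. Since $\sum(\sigma_t/b-1)^2<\infty$, Kakutani's theorem on product measures shows that their joint law is equivalent to the one for $\sigma_t\equiv b$. The almost sure conclusion carries over.

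For the second claim, take $m=3$ and $r=1$. Let $v$ be an inward-pointing field with a transverse homoclinic orbit to a hyperbolic periodic orbit inside $B$. The resulting horseshoe persists under $C^1$-small perturbations. ∎

#### Proof of Lemma 1

Put

$$
S=\sum_k\xi_k,\qquad \Delta_k=f(\mu+\sigma\xi_k)-f(\mu),\qquad E=\sum_k\xi_k(e^{N\Delta_k}-1).
$$

Then $U=\Theta(S+E)$. With $Y=\sum_k(1+|\xi_k|)^3e^{|\xi_k|}$, we have $|E|\le\eta Y$ and $|E-N\sum_k\xi_k\Delta_k|\le\eta^2Y$. Moreover,

$$
|\Theta(S+E)-\Theta(S)|\le\frac{2|E|}{|S|},\qquad |\Theta(S+E)-\Theta(S)-D\Theta(S)E|\le C\Big(\frac{|E|}{|S|}\Big)^{3/2}.
$$

The second bound holds because the remainder is at most $C\min(t,t^2)$ with $t=|E|/|S|$. Since $d\ge2$, Hölder's inequality gives $\mathbb E(Y/|S|)^{3/2}<\infty$. This proves the first estimate, and also

$$
V_{N,\sigma}(\mu)=NK\,\mathbb E[D\Theta(S)\xi_1\Delta_1]+O(\eta^{3/2}).
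$$

The matrix $D\Theta(S)=(I_d-\Theta(S)\Theta(S)^{\top})/|S|$ is positive semidefinite. By rotational symmetry,

$$
K\,\mathbb E[D\Theta(S)\xi_1\mid\xi_1=x]=k(|x|)x
$$

for some $k\ge0$. The function $k$ is bounded because $K,d\ge2$.

Define $\psi(x)=(2\pi)^{-d/2}\int_{|x|}^\infty\rho k(\rho)e^{-\rho^2/2}d\rho\ge0$. Then $\nabla\psi=-k(|x|)x\varphi_1(x)$, and integration by parts gives

$$
\mathbb E[k(|\xi_1|)\xi_1\Delta_1]=\sigma\int\psi(x)\nabla f(\mu+\sigma x)\,dx.
$$

Finally, $\xi_1-S/K$ is independent of $S$ with covariance $(1-1/K)I_d$, and $D\Theta(S)S=0$. Hence

$$
\int\psi=\frac Kd\,\mathbb E\langle\xi_1,D\Theta(S)\xi_1\rangle=\frac{(K-1)(d-1)}d\,\mathbb E\frac1{|S|}=c_0,
$$

where we used $(d-1)\mathbb E|\xi_1|^{-1}=\mathbb E|\xi_1|$. Let $Z$ have density $\psi/c_0$. ∎

#### Proof of Proposition 1

By Lemma 1, $\sum_t\mathbb E|U_t-U_t^0|<\infty$. So $\mu_t-\alpha\sum_{i<t}U_i^0$ converges almost surely. The $U_i^0$ are independent and uniform on the sphere, and their random walk is transient for $d\ge3$. ∎

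#### Proof of Theorem 2

Assume the second statement, and let $L$ be the Lipschitz constant of $f$. At almost every $X=\mu+\sigma Z$, concavity gives

$$
\langle\nabla f(X),x^*-\mu\rangle\ge f(x^*)-f(X)-L\sigma|Z|\ge f(x^*)-f(\mu)-2L\sigma|Z|.
$$

Let $\Phi=\sqrt{1+|\mu-x^*|^2}$, and fix $\varepsilon>0$. Concavity and uniqueness of $x^*$ give $f(x^*)-f(\mu)\ge c\,\Phi(\mu)$ for $|\mu-x^*|\ge\varepsilon$. By Lemma 1, $\langle\nabla\Phi,V_{N,\sigma}\rangle\le-c\sigma$ on this set for all small $\sigma$. Lemma 2 with $w_t=c\alpha_t\sigma_{t+1}$ gives $\limsup|\mu_t-x^*|\le\varepsilon$ almost surely. This proves the first statement.

Conversely, suppose $\sigma_t\to b>0$. Take $f$ from Corollary 1 with $m=1$, $\Gamma\equiv\frac12$ and $\varepsilon$ small. At power $N$ on the objective $f/N$, the iterates converge almost surely to a point other than $x^*$.

Suppose instead that $\sigma_t\to0$ and $\sum\alpha_t\sigma_{t+1}<\infty$. Take $f(x)=-|x|$. Lemma 1 and $|V|\le1$ give $|V_{N,\sigma}|\le CN\sigma$ for all $\sigma$. Therefore

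$$
\sup_t\mathbb E|\mu_t-\mu_0|\le\Big(\sum_t\alpha_t^2\Big)^{1/2}+CN\sum_t\alpha_t\sigma_{t+1}.
$$

The right side does not depend on $\mu_0$. If $|\mu_0|$ exceeds it, Fatou's lemma rules out almost sure convergence to $0$. ∎

#### Proof of Theorem 3

Use $h_t$ and $\theta_t=2dc_0N\log^\tau(t+2)$ from (3). Let $\mathcal L_\theta=\Delta+\theta\nabla f\cdot\nabla$, with semigroup $P_s^\theta$ and reversible law $\pi_\theta\propto e^{\theta f}$.

*Step 1: comparison with the diffusion.* Lemma 1 gives $\mathbb EU=c_0N\sigma\nabla f+O(\sigma^{3/2})$ and $\mathbb EUU^{\top}=I_d/d+O(\sigma)$. By Taylor's formula, for large $t$,

$$
\big|\mathbb E[\phi(\mu_{t+1})\mid\mu_t]-\phi(\mu_t)-h_t\mathcal L_{\theta_t}\phi(\mu_t)\big|\le Ch_t\alpha_t^{1/3}\|\phi\|_{C^3(\{|x-\mu_t|\le1\})}.\tag{12}
$$

Fix $\phi\in C_c^\infty(\mathbb R^d)$. For $j=0,1,2$ and all $s\ge0$,

$$
\|\mathcal L_\theta^jP_s^\theta\phi\|_\infty\le\|\mathcal L_\theta^j\phi\|_\infty\le C(1+\theta)^j.
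$$

After lengths are multiplied by $1+\theta$, the operator $(1+\theta)^{-2}\mathcal L_\theta$ has coefficients whose derivatives are bounded uniformly in $\theta$. Apply the interior $W^{2,p}$ estimate to $\mathcal L_\theta P_s^\theta\phi$, and then the Schauder estimate to $P_s^\theta\phi$. This gives

$$
\sup_{s\ge0}\|P_s^\theta\phi\|_{C^3}\le C(1+\theta)^3.\tag{13}
$$

Fix $0<\iota<\min\{a/3,(1-2a)/2\}$. Let $t<T$ satisfy $S:=\sum_{i=t}^{T-1}h_i\le2T^\iota$. Then $T-t=O(T^{2a+\iota})$, and $|\theta_i-\theta_T|\le T^{2a+\iota-1+o(1)}$ for $t\le i\le T$.

Put $\phi_i=P^{\theta_T}_{h_i+\dots+h_{T-1}}\phi$, with $\phi_T=\phi$. Then

$$
\phi_i=\phi_{i+1}+h_i\mathcal L_{\theta_T}\phi_{i+1}+O\big(h_i^2(1+\theta_T)^2\big).
$$

Summing the increments of $\mathbb E\phi_i(\mu_i)$ and using (12) and (13), we get

$$
\big|\mathbb E\phi(\mu_T)-\mathbb EP_S^{\theta_T}\phi(\mu_t)\big|\le T^{\iota+o(1)}\big(T^{-a/3}+T^{2a+\iota-1}\big)\to0.\tag{14}
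$$

*Step 2: convergence for $0<\tau<1$.* Let $W(x)=e^{\sqrt{1+|x|^2}}$. By Assumption 2, there is a ball $B_0$ such that, for large $\theta$,

$$
\mathcal L_\theta W\le-c\theta W+C\theta\mathbf 1_{B_0}.\tag{15}
$$

With (12), this gives $\mathbb EW(\mu_{t+1})\le(1-ch_t\theta_t)\mathbb EW(\mu_t)+Ch_t\theta_t$ for large $t$. Thus $\sup_t\mathbb EW(\mu_t)<\infty$, and the laws of $\mu_t$ are tight.

We use the following criterion from [22]. If $W\ge1$ and $\mathcal L_\theta W\le-l_1W+l_2\mathbf 1_{B_0}$, then the Poincaré constant of $\pi_\theta$ is at most $(1+l_2C_{B_0})/l_1$. Here $C_{B_0}$ is the Poincaré constant of the restriction of $\pi_\theta$ to $B_0$. Comparison with Lebesgue measure gives $C_{B_0}\le Ce^{C\theta}$. So (15) yields

$$
\|P_S^\theta\phi-\pi_\theta(\phi)\|_{L^2(\pi_\theta)}\le C\exp(-Se^{-C\theta}).
$$

Take $\theta=\theta_T=o(\log T)$, and choose $t$ so that $S\in[T^\iota,2T^\iota]$. The right side decays faster than every power of $T$. On any fixed ball, the density of $\pi_\theta$ is at least $e^{-C\theta}=T^{-o(1)}$. By (13), $P_S^\theta\phi$ has Lipschitz constant $T^{o(1)}$. It follows that $P_S^\theta\phi-\pi_\theta(\phi)\to0$ locally uniformly.

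Laplace's principle gives $\pi_\theta(\phi)\to\phi(x^*)$. Tightness and (14) now give $\mathbb E\phi(\mu_T)\to\phi(x^*)$ for every test function $\phi$. This is convergence in probability to $x^*$.

*Step 3: failure for $\tau\le0$.* Take $0\le\phi\le1$ with compact support and $\phi(x^*)=1$, and choose $S\in[1,2]$. Now $\theta_T$ is bounded. The diffusion at time $S$ therefore differs from a nondegenerate Gaussian by a bounded amount, and $\sup_xP_S^{\theta_T}\phi(x)\le1-c$. By (14), $\limsup\mathbb E\phi(\mu_T)<1$.

*Step 4: failure for $\tau\ge1$.* Let $M=3+4/(c_0N)$. Choose $f$ satisfying Assumption 2, with $f(x)=-|x|$ on $1\le|x|\le M+1$ and $|x^*|>M+2$.

Put $J_t=|\mu_{t+1}|-|\mu_t|$, so that $|J_t|\le\alpha_t$. For large $t$ and $2\le|\mu_t|\le M$, estimate (12) applied to $|x|$ gives

$$
\mathbb E[J_t\mid\mu_t]\le-\frac{\alpha_t^2\theta_t}{4d}.
$$

Fix a large $t_1$, and let $\nu=\theta_{t_1}/(4d)$. We have $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\mathbb E[e^{\nu J_t}\mid\mu_t]\le1$ for all $t\ge t_1$ in this annulus. By optional stopping, a path with $2\le|\mu_{t_1}|\le3$ reaches radius $M$ before returning below radius $2$ with probability at most

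$$
e^{-\nu(M-3)}\le(t_1+2)^{-2}.
$$

For large $t_0$, the sum of these bounds over $t_1\ge t_0$ is less than $1$. Start from $\mu_0=0$. The event $|\mu_{t_0}|<2$ has positive probability, because the directions have full support and the steps have length at most $1$. So with positive probability $|\mu_t|<M$ for all $t\ge t_0$, and $\mu_t$ does not converge to $x^*$ in probability. ∎
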